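# Noise contrastive estimation: sufficiency, and the cost of summarising the data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an un-normalised exponential family with $d$ parameters, MC-MLE (Monte Carlo maximum likelihood estimation) sees the data only through their $d$ sufficient statistics, while NCE (noise contrastive estimation) uses every data-point. Yet NCE has the smaller asymptotic variance (Riou-Durand and Chopin, 2018). We ask how much of the data must be kept to obtain this gain. We consider summaries made of empirical averages and of an arbitrary message of bounded entropy. With the sufficient statistic alone, MC-MLE is optimal. If that statistic takes infinitely many values, every finite summary falls short of NCE at almost every reference distribution. Our main result gives the trade-off for large $d$, when the reference lies at a fixed distance from the truth in a random direction. A summary of size $o(d^{k+1})$ is then no better than the moments of order at most $k$, and the best risk has an explicit limit that does not depend on the model. Thus any improvement on MC-MLE requires a summary of size of order $d^2$, and no summary of polynomial size matches NCE.

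## 1 Introduction

Let
$$f_\theta(x)=\frac{h_\theta(x)}{\mathcal Z(\theta)},\qquad h_\theta(x)=\exp\{\theta^TS(x)\},\qquad \theta\in\Theta\subset\mathbb R^d,$$
be densities with respect to a measure $\mu$, where $\mathcal Z(\theta)$ cannot be computed. Given observations $y_1,\dots,y_n$, one may estimate $\theta$ with the help of artificial data-points $x_1,\dots,x_m$, drawn from a reference distribution $\mathbb P_\psi$. MC-MLE (Geyer, 1994) maximises
$$\theta^T\bar S_n-\log\Big\{\frac1m\sum_{j=1}^m\frac{h_\theta(x_j)}{h_\psi(x_j)}\Big\},\qquad \bar S_n=\frac1n\sum_{i=1}^nS(y_i).$$
NCE (Gutmann and Hyvärinen, 2012) fits a logistic regression, with covariate $S$, that discriminates between the two samples.

Riou-Durand and Chopin (2018), henceforth RDC, proved that NCE has the smaller asymptotic variance when the $x_j$'s are IID. NCE is in fact optimal in a wide class (Uehara et al., 2018), in line with the efficiency of logistic regression in case-control studies (Breslow et al., 2000). Finite-sample bounds have been obtained since (Ryu et al., 2025; Micaletto, 2026). These results on NCE assume access to all the observations.

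The comparison of RDC has an odd feature. The worse estimator obeys the sufficiency principle, and the better one does not. Rao-Blackwellisation offers no remedy, because conditioning on $\bar S_n$ requires intractable integrals against $\mu$. So what must be kept of the data, besides $\bar S_n$, to benefit from NCE? The question matters whenever data are streamed, or released as summaries, before the simulations are run.

We answer it in fixed dimension, and then as $d\to\infty$. In the second regime the answer is a staircase. The best risk stays at a level $v_k$ for all summary sizes between $d^k$ and $o(d^{k+1})$. The first level is the risk of MC-MLE, and the risk of NCE lies strictly below every level.

Several earlier works are related. Montanari (2015) showed that reducing data to sufficient statistics can make estimation computationally hard. Our bounds are statistical, and apply to general summaries. Efficiency bounds for combining a sample with given summary statistics appear in Hu et al. (2022). Our Theorem 2 is of that type, and its estimator is the generalised method of moments (Hansen, 1982). Huggins et al. (2017) proposed moments as approximate sufficient statistics for logistic regression, and Munteanu et al. (2018) proved that the logistic loss cannot be compressed for worst-case data. We know of no earlier result on the best summary of a given size in the present problem, which is the subject of Theorems 3 and 4.

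The proofs borrow two ideas. The first is to bound the trace of a Fisher information by a number of bits and to apply the van Trees inequality (Barnes et al., 2020). The second is that a space of small dimension cannot approximate ridge functions in all directions. It also underlies the staircase found for kernel methods by Ghorbani et al. (2021); see also Hsu (2021).

Section 2 defines the risk and the summaries. Section 3 treats fixed dimension, and Section 4 large dimension. Section 5 evaluates the bounds in an example, and Section 6 concludes. The proofs are in the appendix.

## 2 Set-up and notations

The sample space is a Borel subset of a Euclidean space. The family is minimal, and $\Theta$ is the interior of its natural parameter space. The $Y_i$'s are IID from $\mathbb P_{\theta^\star}$ and the $X_j$'s are IID from $\mathbb P_\psi$, with $\theta^\star,\psi\in\Theta$. The two samples are independent, and $m/n\to\tau\in(0,\infty)$.

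The symbols $\mathbb E$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, applied to functions of $x$, refer to $\mathbb P_{\theta^\star}$. The centred functions of $L^2(\mathbb P_{\theta^\star})$ form the space $L_0^2$, and $|\cdot|$ is the Euclidean norm. After an affine change of $S$, we may assume that
$$\mathbb E[S]=0,\qquad \mathbb E[SS^T]=\mathbf I_d .$$
Distances between parameters are then measured in the Fisher metric at $\theta^\star$. We set
$$\delta=\theta^\star-\psi,\qquad w=\frac{f_{\theta^\star}}{f_\psi}=e^{\delta^TS}\,\mathbb E[e^{-\delta^TS}],\qquad G=1+\frac w\tau,\qquad R=\frac1G .$$

### 2.1 Risk

An estimator that could integrate against $\mu$ would compute the exact MLE. Following Kong et al. (2003), we express intractability by treating $\mu$ as unknown. For $b\in\mathbb R^d$ and a bounded function $g$, the *local alternative* $(b,g)$ replaces $\theta^\star$ by $\theta^\star+b/\sqrt n$, and $\mu$ by $e^{g/\sqrt n}\mu$. The laws of $Y_i$ and $X_j$ become proportional to
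$$e^{(b^TS+g)/\sqrt n}\,\mathbb P_{\theta^\star}\qquad\text{and}\qquad e^{g/\sqrt n}\,\mathbb P_\psi .$$
The risk of a sequence of estimators is its local maximum risk per coordinate:
$$\rho(\hat\theta)=\frac1d\,\sup_{K,L}\ \limsup_{n\to\infty}\ \sup_{(b,g)\in K}\mathbb E_{b,g}\Big[\min\big\{L,\ |\sqrt n(\hat\theta-\theta^\star)-b|^2\big\}\Big].$$
Here $L>0$, and $K$ ranges over compact subsets of finite-dimensional spaces of pairs $(b,g)$. On this scale, the exact MLE with known $\mu$ has risk one.

Call $u\in(L_0^2)^d$ *admissible* if $\mathbb E[uS^T]=\mathbf I_d$. Suppose that $u$ is admissible, that $\mathbb E[|u|^2G]<\infty$, and that
$$\hat\theta-\theta^\star=\frac1n\sum_{i=1}^nu(Y_i)-\frac1m\sum_{j=1}^m(uw)(X_j)+o_{\mathbb P}(n^{-1/2}).\tag{1}$$
By Le Cam's third lemma, $\sqrt n(\hat\theta-\theta^\star)-b$ has the same Gaussian limit along every convergent sequence of local alternatives. Hence $\rho(\hat\theta)=\mathbb E[|u|^2G]/d$.

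The proof of Theorem 4 of RDC gives (1) for NCE, with
$$u^{\rm NCE}=\mathbf V^{\rm NCE}R\,(S-c),\qquad c=\frac{\mathbb E[RS]}{\mathbb E[R]},\qquad \mathbf V^{\rm NCE}=\mathbb E\big[R\,(S-c)(S-c)^T\big]^{-1}.$$
It gives (1) for MC-MLE, denoted $\hat\theta^{\rm IS}$, with $u=S$, under their condition:

**(I3)** $\mathbb E[(1+|S|^2)w]<\infty$.

Thus $\rho(\hat\theta^{\rm NCE})=\operatorname{tr}(\mathbf V^{\rm NCE})/d$ and $\rho(\hat\theta^{\rm IS})=\mathbb E[|S|^2G]/d$. Since $Gu^{\rm NCE}$ is affine in $S$, the function $u^{\rm NCE}$ minimises $\mathbb E[|u|^2G]$ over all admissible $u$.

### 2.2 Summaries

A *summary* is a sequence $D_n=(\bar T_n,M_n)$. The first part is the average $\bar T_n=n^{-1}\sum_iT(Y_i)$ of a statistic $T$ with values in $\mathbb R^p$. Its components include those of $S$, and are affinely independent. The message $M_n$ is any function of $Y_1,\dots,Y_n$ with countably many values. An estimator is *based on the summary* if it is a function of $D_n$ and $X_1,\dots,X_m$.

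Our lower bounds use two assumptions.

**(S1)** $\mathbb E[|T|^2e^{\varepsilon|S|}]<\infty$ for some $\varepsilon>0$. Moreover, either some convolution power of the law of $T(Y)$ has a non-zero absolutely continuous part, or an invertible affine image of $T(Y)$ lies in $\mathbb Z^p$.

**(S2)** Under every local alternative, the conditional entropy of $M_n$ given $\bar T_n$, in nats, has upper limit at most $H<\infty$.

The *size* of the summary is $s=p+2H$. Any message of $B$ bits satisfies (S2) with $H=B\log2$. So do $q$ arbitrary statistics of variance $O(1/n)$, rounded to precision $n^{-1/2}$, with $H=O(q)$.

The second part of (S1) prevents an average from storing the sample in its digits. Some such condition is necessary: if $S$ takes the values $0,1,\sqrt2$, then $\bar S_n$ determines their three frequencies, and NCE is based on $\bar S_n$.

We write $\mathcal T\subset L_0^2$ for the span of the centred components of $T$, and $\Pi$ for the orthogonal projection on $\mathcal T$.

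## 3 Summaries in fixed dimension

### 3.1 An information bound

For an operator $A$ on $L_0^2$ with $0\preccurlyeq A\preccurlyeq\mathrm{Id}$, define the matrix $\mathbf J_A$ by
$$b^T\mathbf J_Ab=\inf_g\Big\{\big\langle b^TS+g,\ A(b^TS+g)\big\rangle+\tau\,\mathbb V_\psi(g)\Big\},\tag{2}$$
where $g$ ranges over $L_0^2\cap L^2(\mathbb P_\psi)$.

**Theorem 1.** *Under (S1) and (S2), there is an operator $A$, which does not depend on $\psi$ or $\tau$, such that $\Pi\preccurlyeq A\preccurlyeq\mathrm{Id}$, $\operatorname{tr}A\le s$, and every estimator based on the summary satisfies*
$$\rho(\hat\theta)\ge\operatorname{tr}(\mathbf J_A^{-1})/d .$$
*The right-hand side is infinite when $\mathbf J_A$ is singular.*

The two terms in (2) are the information carried by the summary and by the artificial data-points. However the summary is built, it has a total budget $s$ to share among the directions of $L_0^2$.

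### 3.2 Averages, comparison with MC-MLE

When there is no message, the bound can be attained. Let $\omega_j$ be weights that sum to one and are proportional to $(h_\theta/h_\psi)(X_j)$ at $\theta=\hat\theta^{\rm IS}$. Put $\hat t=\sum_j\omega_jT(X_j)$ and
$$\hat{\mathbf C}=\sum_j\omega_j\{T(X_j)-\hat t\}S(X_j)^T,\qquad \hat{\boldsymbol\Omega}=\sum_j\omega_j(1+n\omega_j)\{T(X_j)-\hat t\}\{T(X_j)-\hat t\}^T .$$
Define the one-step estimator
$$\tilde\theta_T=\hat\theta^{\rm IS}+\big(\hat{\mathbf C}^T\hat{\boldsymbol\Omega}^{-1}\hat{\mathbf C}\big)^{-1}\hat{\mathbf C}^T\hat{\boldsymbol\Omega}^{-1}(\bar T_n-\hat t\,),$$
and consider the following condition.

**(I4)** $\mathbb E[(1+|T|^2)\,G\,e^{\varepsilon|S|}]<\infty$ for some $\varepsilon>0$.

**Theorem 2.** *Let $\rho_T=\inf\{\mathbb E[|u|^2G]/d:\ u\in\mathcal T^d\text{ admissible}\}$. Under (S1), every estimator based on $\bar T_n$ has risk at least $\rho_T$. Under (I4), $\rho(\tilde\theta_T)=\rho_T$.*

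When $T=S$, the only admissible function is $S$. So, under (S1) and (I3), MC-MLE is optimal among the estimators that obey the sufficiency principle, and the gap found by RDC is exactly the cost of that principle. If (I3) fails, all these estimators have infinite risk, while NCE has finite risk.

### 3.3 Comparison with NCE

If $\delta$ were known, one could match NCE by adding the $d$ averages of $R(S-c)$ to $\bar S_n$. The next result shows that one summary can serve very few values of $\delta$.

**Theorem 3.** *Assume (S1) and (S2), and fix $\tau$. Let $e$ be a unit vector such that $e^TS(Y)$ has infinite support. For all but at most $s$ references $\psi\in\Theta$ on the half-line $\{\theta^\star-te:t>0\}$,*
$$\inf_{\hat\theta}\rho(\hat\theta)>\rho(\hat\theta^{\rm NCE}),$$
*where the infimum is over estimators based on the summary.*

If $S(Y)$ has infinite support, almost every $e$ qualifies, so the inequality holds for almost every $\psi$. If the support is finite, NCE can be computed from the histogram of the $S(y_i)$'s.

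## 4 Summaries in large dimension

Theorem 3 does not say how large the loss is. To quantify it, we take a sequence of models indexed by $d$, fix $r>0$ and $\tau$, and let
$$\delta=rU,\qquad U\text{ uniform on the unit sphere of }\mathbb R^d .$$
The summary may be designed with full knowledge of the law of the data, but it does not depend on $U$. The estimator may depend on $U$. Risks are now random through $U$.

There are two readings of this set-up. In the first, $\psi$ is a pilot value of accuracy $r$, chosen after the data have been summarised. In the second, $\psi$ is fixed and known, $\theta^\star=\psi+rU$, and $\mu$ varies with $U$ so that the law of the data stays the same. The second reading reflects the fact that the data say nothing about $\theta^\star$ until something is learnt about $\mu$.

We make the following assumptions as $d\to\infty$.

**(D1)** $|S(Y)|^2/d\to1$ in probability.

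**(D2)** For every $j\ge1$, $\sup_d\sup_{|e|=1}\mathbb E|e^TS|^j<\infty$.

**(D3)** $\mathbb E[\exp(2\delta^TS)]$, as a function of $U$, is bounded in probability.

Assumption (D3) and the symmetry of $U$ ensure that $\psi\in\Theta$ with probability tending to one.

The three assumptions hold if $S(Y)$ is uniformly sub-Gaussian and either has independent coordinates or is log-concave (for (D1), see Klartag, 2007). They also hold for the Ising model with all fields and pair interactions as parameters, at $\theta^\star=0$. In that case $|S|^2=d$, (D2) follows from hypercontractivity, and the quantity in (D3) has mean at most $e^{2r^2}$.

Let $Z\sim\mathcal N(0,1)$, $w_\infty(z)=e^{rz+r^2/2}$ and $G_\infty=1+w_\infty/\tau$. Define $v_\infty=1/\mathbb E[1/G_\infty(Z)]$ and, for $k\ge1$,
$$v_k=\min\Big\{\mathbb E\big[f(Z)^2G_\infty(Z)\big]:\ f\text{ a polynomial of degree}<k,\ \ \mathbb E[f(Z)]=1\Big\}.\tag{3}$$

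**Theorem 4.** *Assume (D1)–(D3), fix $k\ge1$, and let $d\to\infty$.*

*(a) For any summaries satisfying (S1) and (S2), of size $s=o(d^{k+1})$, the estimators based on them satisfy*
$$\inf_{\hat\theta}\rho(\hat\theta)\ge v_k-o_{\mathbb P}(1).$$

*(b) Let $(1,T)$ be a basis of the polynomials in $S$ of degree at most $k$, so that $p<\binom{d+k}{k}$. Then $\rho(\tilde\theta_T)\to v_k$ in probability. In particular, $\rho(\hat\theta^{\rm IS})\to v_1$.*

*(c) $\rho(\hat\theta^{\rm NCE})\to v_\infty$ in probability.*

Thus the moments of order at most $k$ are asymptotically as good as any summary that is almost $d$ times larger. The next proposition describes the levels.

**Proposition 1.** *The sequence $(v_k)$ is non-increasing and converges to $v_\infty$, and $v_k>v_\infty$ for every $k$. With $\kappa=e^{r^2}/\tau$,*
$$v_1=1+\kappa,\qquad v_2=1+\kappa-\frac{\kappa^2r^2}{1+\kappa(1+r^2)},\qquad v_k\ge1+\frac{\kappa}{\sum_{j<k}r^{2j}/j!}.$$

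Since $v_2<v_1$, a size of order $d^2$ is necessary and sufficient to improve on MC-MLE by a fixed amount. Since $v_k>v_\infty$, no summary of polynomial size matches NCE in the limit.

## 5 Numerical example

In the orthonormal Hermite basis $(H_i)$, problem (3) is a quadratic programme. Its value is the reciprocal of the first diagonal entry of $(\mathbf I_k+\kappa\boldsymbol\Gamma)^{-1}$, where $\boldsymbol\Gamma_{ij}=\mathbb E[H_i(Z+r)H_j(Z+r)]$ for $0\le i,j<k$. For $r=2$ and $\tau=1$, the limits in Theorem 4 are as follows.

| Data kept | Size | Limiting risk |
|---|---|---|
| Sufficient statistic (MC-MLE) | $d$ | 55.6 |
| Moments up to order 2 | $O(d^2)$ | 12.1 |
| Moments up to order 3 | $O(d^3)$ | 5.8 |
| Moments up to order 4 | $O(d^4)$ | 4.7 |
| All data-points (NCE) | | 4.4 |

The cost may also be counted in simulations. Suppose that we want a limiting risk of at most 2. By the symmetry of $Z$, NCE achieves it exactly when $\tau\ge e^{r^2/2}$. By Proposition 1, a summary of size $o(d^{k+1})$ requires
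$$\tau\ge e^{r^2}\Big/\sum_{j<k}\frac{r^{2j}}{j!}.$$
Up to a polynomial factor in $r$, summarising the data squares the number of artificial data-points needed per observation.

## 6 Conclusion

The advantage of NCE over MC-MLE comes from features of the data that the likelihood ignores. Those features carry information about $\mu$, and so correct the Monte Carlo error. In practice: (a) if only $\bar S_n$ is available, MC-MLE cannot be improved; (b) if a larger summary can be stored, moments are the right choice in large dimension; (c) the full gain of NCE requires more than polynomially many summaries.

We have assumed IID artificial data-points, and we let $n\to\infty$ before $d\to\infty$. We have not determined the risk inside the transitions between two levels, where $s$ is a constant multiple of $d^{k+1}$.

## A Proofs

### A.1 Technical lemmas

For the first two lemmas, assume (S1) and fix a local alternative. Let $P_n$ be the corresponding law of $Y_i$, and put
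$$\Delta_n(y)=n^{-1/2}\sum_{i=1}^n\Big\{y(Y_i)-\int y\,\mathrm dP_n\Big\}.$$
Let $y_1,\dots,y_l\in L_0^2$ be orthonormal and orthogonal to $\mathcal T$, each being the sum of a bounded function and an element of $\mathcal T$. Set $W_n=(\Delta_n(y_1),\dots,\Delta_n(y_l))$.

The density $\mathrm dP_n/\mathrm d\mathbb P_{\theta^\star}$ tends to one, and is eventually at most $Ce^{\varepsilon|S|}$. By Lindeberg's theorem, $(\Delta_n(T),W_n)$ converges in law, together with its second moments, to a pair of independent Gaussian vectors. The second of these is standard.

**Lemma 1.** *For any measurable $\phi_n:\mathbb R^p\to[-1,1]$ and any bounded Lipschitz $\chi$, we have $\operatorname{Cov}(\phi_n(\bar T_n),\chi(W_n))\to0$.*

*Proof.* Let $\Lambda=\mathbb R^p$ in the first case of (S1). In the second, let $\Lambda$ be the lattice generated by the differences of support points of $T(Y)$. Write $\Sigma_j=\sum_{i\le j}T(Y_i)$. We first show, by the device of Mineka (1973), that for large $n$ and all $j\le n$,
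$$\|\mathcal L(\Sigma_j)-\mathcal L(\Sigma_j+z)\|_{\rm TV}\le C(1+|z|)/\sqrt j,\qquad z\in\Lambda.\tag{4}$$

There are $\ell\ge1$, $\alpha>0$ and $\Lambda_0\subset\Lambda$ with two properties. The law $\nu$ of $\Sigma_\ell$ has common mass at least $\alpha$ with its translate by any $z\in\Lambda_0$. Every $z\in\Lambda$ is a sum of at most $C(1+|z|)$ elements of $\Lambda_0$. Under $\mathbb P_{\theta^\star}$, take for $\Lambda_0$ a small ball in the first case, since translation is continuous in $L^1$. In the second case take a finite symmetric set of differences that generates $\Lambda$. As $P_n\to\mathbb P_{\theta^\star}$ in total variation, the same holds under $P_n$ with a smaller $\alpha$.

For $z\in\Lambda_0$, the law $\nu$ therefore dominates the average of a measure of mass $\alpha$ and its translate by $z$. So $\Sigma_j$ contains a summand $z\,\mathrm{Bin}(N,1/2)$, independent of the rest given $N\sim\mathrm{Bin}(\lfloor j/\ell\rfloor,\alpha)$. A shift by $z$ changes its law by at most $\mathbb E[(N+1)^{-1/2}]\le C/\sqrt j$. The triangle inequality gives (4).

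Now fix $\eta\in(0,1)$ and let $j=\lceil\eta n\rceil$. Let $Z_n'$ and $W_n'$ be the contributions of the indices $i>j$ to $\Delta_n(T)$ and $W_n$. Replacing $W_n$ by $W_n'$ changes the covariance by at most $C\sqrt\eta+o(1)$. The conditional expectation of $\phi_n(\bar T_n)$ given $(Y_i)_{i>j}$ is a function $F_n(Z_n')$. By (4), on the range of $Z_n'$,
$$|F_n(z)-F_n(z')|\le C_\eta(n^{-1/2}+|z-z'|).$$
So $F_n$ is within $o(1)$ of the bounded $C_\eta$-Lipschitz function $\min[1,\inf_{z'}\{F_n(z')+C_\eta|z-z'|\}]$. Weak convergence is uniform over uniformly bounded and uniformly Lipschitz functions, and $Z_n'$ and $W_n'$ are independent in the limit. Hence $\operatorname{Cov}(F_n(Z_n'),\chi(W_n'))\to0$. Let $\eta\to0$. ∎

**Lemma 2.** *If (S2) also holds, then $\limsup_n\mathbb E\big|\mathbb E[W_n\mid D_n]\big|^2\le2H$.*

*Proof.* Let $a_n(\bar T_n,M_n)$ equal $\mathbb E[W_n\mid D_n]$ when this vector has norm at most $L$, and zero otherwise. Let $\pi_n(\cdot\mid\bar T_n)$ be the conditional law of $M_n$, and set
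$$\Phi_n(x)=\log\sum_M\pi_n(M\mid\bar T_n)\exp\Big\{a_n(\bar T_n,M)^Tx-\tfrac12|a_n(\bar T_n,M)|^2\Big\}.$$
Keep only the term $M=M_n$, and use $\mathbb E[a_n^TW_n]=\mathbb E|a_n|^2$. This gives
$$\tfrac12\mathbb E|a_n|^2\le H+o(1)+\mathbb E[\Phi_n(W_n)].$$

The random function $\Phi_n$ is determined by $\bar T_n$. It is $L$-Lipschitz, and $|\Phi_n(0)|\le L^2/2$. By Jensen's inequality, its integral against the standard Gaussian law is at most zero. Such functions form a totally bounded set for the norm $\sup_x|\Phi(x)|/(1+|x|^2)$. Up to an arbitrarily small error, we may thus replace $\Phi_n$ by one of finitely many bounded Lipschitz functions, selected according to $\bar T_n$. Lemma 1, applied to the indicators of this selection, gives $\limsup\mathbb E[\Phi_n(W_n)]\le0$.

Finally, $|W_n|^2$ is uniformly integrable, hence so is $|\mathbb E[W_n\mid D_n]|^2$. We may therefore let $L\to\infty$. ∎

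The next two lemmas assume (D1)–(D3). Write $U=\zeta/|\zeta|$ with $\zeta\sim\mathcal N(0,\mathbf I_d)$, and $\hat S=S/|S|$ (any fixed unit vector if $S=0$). Let $S'$ be an independent copy of $S$. Then
$$U^TS=(\zeta^T\hat S)\,|S|/|\zeta|,\qquad \zeta^T\hat S\sim\mathcal N(0,1),\qquad |S|/|\zeta|\to1\text{ in probability}.\tag{5}$$
By (D2) and Minkowski's inequality, all moments of $|S|^2/d$ are bounded. Lemma 3 is a version of the theorem of Diaconis and Freedman (1984).

**Lemma 3.** *If $\phi$ is continuous and $|\phi(z)|\le Ce^{3r|z|/2}$, then $\mathbb E[\phi(U^TS)]$ and $\mathbb E[|S|^2\phi(U^TS)]/d$, as functions of $U$, tend to $\mathbb E[\phi(Z)]$ in probability.*

*Proof.* Since $\mathbb E(S^TS')^2=d$, we have $\hat S^T\hat S'\to0$ in probability. By (5), $(U^TS,U^TS')$ converges in law to a pair of independent standard Gaussians. For bounded $\phi$, the mean of $\mathbb E[\phi(U^TS)]$ thus tends to $\mathbb E[\phi(Z)]$, and its variance tends to zero. The weight $|S|^2/d$ tends to one in $L^1$, so it does not change the limit.

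In general, $\phi(U^TS)$ has $L^{4/3}$ norm $O_{\mathbb P}(1)$, by (D3) and the symmetry of $U$. Also $\mathbb P(|U^TS|>L\mid U)\le L^{-2}$. Hölder's inequality then allows us to truncate $\phi$. ∎

In particular $\mathbb E[e^{-\delta^TS}]\to e^{r^2/2}$, so that
$$w=\{1+o_{\mathbb P}(1)\}\,w_\infty(U^TS),\tag{6}$$
where the factor in braces does not depend on $x$.

**Lemma 4.** *Let $\phi$ be continuous, of polynomial growth, and orthogonal under $\mathcal N(0,1)$ to the polynomials of degree less than $k$. Let $A$ be an operator on $L^2(\mathbb P_{\theta^\star})$ that does not depend on $U$, with $0\preccurlyeq A\preccurlyeq\mathrm{Id}$ and $\operatorname{tr}A=o(d^{k+1})$. Then, in probability,*
$$\frac1d\sum_{i=1}^d\big\|A^{1/2}\{S_i\,\phi(U^TS)\}\big\|^2\to0 .$$

*Proof.* Put $y=\hat S\,\phi(\zeta^T\hat S)\,\mathbf 1\{|S|^2\ge d/2\}$. Under the joint law of $(\zeta,S)$, the variable $|y-S\phi(U^TS)/\sqrt d|$ tends to zero in probability by (5), and has bounded fourth moments by (D2). It therefore tends to zero in $L^2$. So it suffices to bound
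$$\mathbb E_\zeta\sum_i\langle y_i,Ay_i\rangle=\operatorname{tr}(A\mathcal K),$$
where $\mathcal K$ is the integral operator with kernel $\mathcal K(x,x')=\mathbb E_\zeta[y(x)^Ty(x')]$.

Write $\phi=\sum_{j\ge k}c_jH_j$. The kernel vanishes unless $|S|^2\ge d/2$ and $|S'|^2\ge d/2$. In that case Mehler's formula gives
$$|\mathcal K(x,x')|=\Big|\sum_{j\ge k}c_j^2\,(\hat S^T\hat S')^{j+1}\Big|\le C\,\big|S^TS'/d\big|^{k+1}.$$
By (D2), $\mathbb E|S^TS'|^{2k+2}\le C\,\mathbb E|S'|^{2k+2}=O(d^{k+1})$. So the Hilbert–Schmidt norm of $\mathcal K$ is $O(d^{-(k+1)/2})$. That of $A$ is at most $(\operatorname{tr}A)^{1/2}$. The Cauchy–Schwarz inequality gives $\operatorname{tr}(A\mathcal K)\to0$. ∎

### A.2 Proof of Theorem 1

*Construction of $A$.* Let $g_1,g_2,\dots$ be the centred indicators of a countable algebra that generates the Borel sets. For every $\psi$, these functions and the constants span a dense subspace of $L^2(\mathbb P_{\theta^\star}+\mathbb P_\psi)$. Let $\mathcal Y$ be the span of $\mathcal T$ and the $g_j$'s.

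For $N\ge1$, associate with $t=(b,a)\in\mathbb R^{d+N}$ the local alternative $(b,\sum_{j\le N}a_jg_j)$. Give $t$ the prior $\lambda_N$ under which its coordinates are independent, with density $N^{-1}\cos^2(\pi x/2N)$ on $[-N,N]$. This prior has Fisher information $(\pi/N)^2\mathbf I$. Under the joint law of $t$ and the data, define for $y,y'\in\mathcal Y$
$$q_{n,N}(y,y')=\mathbb E\Big[\mathbb E\{\Delta_n(y)\mid t,D_n\}\ \mathbb E\{\Delta_n(y')\mid t,D_n\}\Big].$$
These forms do not involve $\psi$ or $\tau$. They are non-negative, and $\limsup_nq_{n,N}(y,y)\le\|y\|^2$.

As $\mathcal Y$ has countable dimension, $q_{n,N}$ converges to a form $q_N$ along a subsequence of $n$. Then $q_N$ converges along a subsequence of $N$. The limit is $\langle y,Ay'\rangle$ for an operator $A$ on $L^2_0$ with $0\preccurlyeq A\preccurlyeq\mathrm{Id}$.

If $y\in\mathcal T$, then $\Delta_n(y)$ is a function of $(t,D_n)$, so $q_{n,N}(y,y')\to\langle y,y'\rangle$. Thus $A$ is the identity on $\mathcal T$, and $A\succcurlyeq\Pi$. The orthogonal complement of $\mathcal T$ has an orthonormal basis $(y_j)$ contained in $\mathcal Y$. Lemma 2, applied for each $t$, and the reverse Fatou lemma give $\sum_{j\le l}q_N(y_j,y_j)\le2H$ for all $l$. Hence $\operatorname{tr}A\le p+2H$.

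*The risk bound.* We follow the proof of the van Trees inequality (Gill and Levit, 1995). Let $\hat b$ be $\sqrt n(\hat\theta-\theta^\star)$ with each coordinate clipped to $[-N,N]$. Taking $L=4dN^2$ in the definition of $\rho$ gives
$$d\,\rho(\hat\theta)\ge\limsup_n\sum_{i=1}^d\mathbb E(\hat b_i-b_i)^2 .$$
Fix a direction $v=(\beta,\alpha)\in\mathbb R^{d+N}$, and put $g=\sum_j\alpha_jg_j$ and $y=\beta^TS+g$. The derivative of the joint log-density in direction $v$ is
$$\dot\ell=\partial_v\log\lambda_N(t)+\Delta_n(y)+n^{-1/2}\sum_{j=1}^m\big\{g(X_j)-\mathbb E[g(X_j)\mid t]\big\}.$$
Integration by parts in $t$ yields $\mathbb E[(\hat b_i-b_i)\dot\ell\,]=\beta_i$.

Given $t$, the two samples are independent, and $\hat b$ depends on the first only through $D_n$. So we may replace $\Delta_n(y)$ by $\mathbb E\{\Delta_n(y)\mid t,D_n\}$ in this identity. The three terms of $\dot\ell$ remain uncorrelated, and the Cauchy–Schwarz inequality gives
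$$\beta_i^2\le\mathbb E(\hat b_i-b_i)^2\,\Big\{\pi^2|v|^2/N^2+q_{n,N}(y,y)+\tau\,\mathbb V_\psi(g)+o(1)\Big\}.$$
Choose a direction for each $i$, padded with zeros as $N$ grows. Sum the resulting bounds over $i$, and let $n$ and then $N$ tend to infinity along the subsequences above. Optimising over the directions, and using the density of the span of the $g_j$'s, we obtain
$$d\,\rho(\hat\theta)\ge\sum_{i=1}^d\ \sup_{\beta:\,\beta_i\ne0}\frac{\beta_i^2}{\beta^T\mathbf J_A\beta}=\operatorname{tr}(\mathbf J_A^{-1}).\qquad∎$$

### A.3 Proof of Theorem 2

With $H=0$, Theorem 1 gives $A=\Pi$. We show that, for any square-integrable $T$,
$$\operatorname{tr}(\mathbf J_\Pi^{-1})=d\,\rho_T .\tag{7}$$
For $z\in\mathcal T$, let $F(z)=\inf\{\tau\mathbb V_\psi(g):\Pi g=z\}$, with $g$ as in (2). This is a quadratic form. It is finite, because $\Pi$ maps any dense subspace onto $\mathcal T$. For $u\in\mathcal T$ we have $\mathbb E_\psi[uw]=0$, so
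$$\sup_z\{2\langle u,z\rangle-F(z)\}=\sup_g\{2\mathbb E_\psi[uwg]-\tau\mathbb V_\psi(g)\}=\mathbb E[u^2w]/\tau\in[0,\infty].$$
The last equality follows from the Cauchy–Schwarz inequality, and from taking for $g$ centred truncations of $uw/\tau$. Fenchel duality in the finite-dimensional space $\mathcal T$ gives
$$b^T\mathbf J_\Pi b=\min_z\{\|b^TS+z\|^2+F(z)\}=\max_{u\in\mathcal T}\{2\langle u,b^TS\rangle-\mathbb E[u^2G]\}.$$
Let the vector $T^\circ$ list a basis of $\{u\in\mathcal T:\mathbb E[u^2G]<\infty\}$. Put $\mathbf C=\mathbb E[T^\circ S^T]$ and $\boldsymbol\Omega=\mathbb E[T^\circ T^{\circ T}G]$. Then $\mathbf J_\Pi=\mathbf C^T\boldsymbol\Omega^{-1}\mathbf C$. If $\mathbf C$ has rank less than $d$, both sides of (7) are infinite. Otherwise (7) is the Gauss–Markov theorem, and the optimal function is $u=\mathbf BT^\circ$, where $\mathbf B=\mathbf J_\Pi^{-1}\mathbf C^T\boldsymbol\Omega^{-1}$.

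Under (I4) we may take $T^\circ=T-\mathbb E[T]$. Condition (I3) holds, so $\hat\theta^{\rm IS}$ is $\sqrt n$-consistent. Let $\hat t(\theta)$ denote $\hat t$ with the weights computed at $\theta$. By (I4), the uniform law of large numbers applies near $\theta^\star$. It gives $\hat{\mathbf C}\to\mathbf C$ and $\hat{\boldsymbol\Omega}\to\boldsymbol\Omega$. Since $\hat{\mathbf C}$ is the Jacobian of $\hat t(\cdot)$, it also gives
$$\hat t(\hat\theta^{\rm IS})=\hat t(\theta^\star)+\mathbf C(\hat\theta^{\rm IS}-\theta^\star)+o_{\mathbb P}(n^{-1/2}).$$
As $\mathbf{BC}=\mathbf I_d$, we get $\tilde\theta_T-\theta^\star=\mathbf B\{\bar T_n-\hat t(\theta^\star)\}+o_{\mathbb P}(n^{-1/2})$. This is (1) with $u=\mathbf BT^\circ$. ∎

### A.4 Proof of Theorem 3

Let $y=R(S-c)$, which is centred. In (2), take $g=b^T(y-S)$. Up to a constant this equals $-(1-R)\,b^T(S-c)$. Since $\tau(1-R)=wR$,
$$\|b^Ty\|^2+\tau\mathbb V_\psi(g)=\mathbb E\big[\{R^2+R(1-R)\}\{b^T(S-c)\}^2\big]=b^T(\mathbf V^{\rm NCE})^{-1}b .$$
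Therefore, with $A$ from Theorem 1,
$$b^T\mathbf J_Ab\le b^T(\mathbf V^{\rm NCE})^{-1}b-\big\langle b^Ty,(\mathrm{Id}-A)\,b^Ty\big\rangle .$$
It follows that $\operatorname{tr}(\mathbf J_A^{-1})>\operatorname{tr}\mathbf V^{\rm NCE}$ unless $e^Ty\in\ker(\mathrm{Id}-A)$. This kernel has dimension at most $s$, and does not depend on $\psi$.

For $\psi=\theta^\star-te$, we have $e^Ty=F_t(e^TS)$, where
$$F_t(z)=\frac{z-c_t}{1+a_te^{tz}}$$
for some constants $c_t\in\mathbb R$ and $a_t>0$. It suffices to prove that the functions $F_t$, $t>0$, are linearly independent on the support of $e^TS(Y)$.

They are independent on $\mathbb R$, because they decay at distinct exponential rates as $z\to+\infty$. After clearing denominators, a non-trivial linear combination is thus a non-zero finite sum of real exponentials with polynomial coefficients. By Rolle's theorem, such a sum has finitely many real zeros. It cannot vanish on an infinite support. ∎

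### A.5 Proof of Theorem 4

We work on the event that $\mathbb E[\exp(2|\delta^TS|)]<\infty$, whose probability tends to one. On this event (I4) holds for polynomial $T$, by the Cauchy–Schwarz inequality.

Let $f_k$ solve (3). For a function $\phi$, let $\phi_<$ be its projection under $\mathcal N(0,1)$ on the polynomials of degree less than $k$. The first-order condition for (3) reads
$$(G_\infty f_k)_<=v_k .\tag{8}$$

*Lower bound.* Let $A$ be any operator on $L^2_0$ that does not depend on $U$, with $0\preccurlyeq A\preccurlyeq\mathrm{Id}$ and $\operatorname{tr}A=o(d^{k+1})$. Extend it by zero on the constants. Let $\phi$ be bounded and continuous. In (2), take for $b$ the $i$-th basis vector, and for $g$ the centred version of $S_i\{\phi(U^TS)-1\}$. Averaging over $i$ gives
$$\frac{\operatorname{tr}\mathbf J_A}d\le\frac1d\sum_i\big\|A^{1/2}\{S_i\phi(U^TS)\}\big\|^2+\frac\tau d\,\mathbb E\Big[\frac{|S|^2\{\phi(U^TS)-1\}^2}{w}\Big].$$
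In the first term, write $\phi=\phi_<+(\phi-\phi_<)$. Lemma 4 removes the second part, and for the first part we use $A\preccurlyeq\mathrm{Id}$. Lemma 3 and (6) then yield $\operatorname{tr}(\mathbf J_A)/d\le\Psi(\phi)+o_{\mathbb P}(1)$, where
$$\Psi(\phi)=\mathbb E[\phi_<(Z)^2]+\tau\,\mathbb E\Big[\frac{\{\phi(Z)-1\}^2}{w_\infty(Z)}\Big].$$

The functional $\Psi$ is continuous on $L^2\big((1+1/w_\infty)\,\mathcal N(0,1)\big)$, in which bounded continuous functions are dense. So the bound extends to
$$\phi=1-\frac{w_\infty f_k}{\tau v_k}.$$
For this choice, (8) gives $\phi_<=f_k/v_k$. Hence $\Psi(\phi)=\mathbb E[(f_k^2G_\infty)(Z)]/v_k^2=1/v_k$. The inequality between harmonic and arithmetic means now gives
$$\operatorname{tr}(\mathbf J_A^{-1})/d\ \ge\ d/\operatorname{tr}\mathbf J_A\ \ge\ v_k-o_{\mathbb P}(1).$$
With Theorem 1, this proves (a). With $A=\Pi$ and (7), it proves the lower bound in (b).

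For (c), note that $\operatorname{tr}\{(\mathbf V^{\rm NCE})^{-1}\}=\mathbb E[R|S-c|^2]\le\mathbb E[R|S|^2]$. By Lemma 3 and (6), $\mathbb E[R|S|^2]/d\to1/v_\infty$. The same inequality between means gives $\rho(\hat\theta^{\rm NCE})\ge v_\infty-o_{\mathbb P}(1)$.

*Upper bound.* Take $f=f_k$ for (b), and $f=v_\infty/G_\infty$ for (c). In both cases $\mathbb E[f(Z)]=1$. Let $\Pi_0$ be the projection on the affine functions of $S$, and set
$$u_i=S_if(U^TS)-\epsilon_i,\qquad \epsilon_i=\Pi_0\big[S_i\{f(U^TS)-1\}\big].$$
Then $\Pi_0u_i=S_i$, so $u$ is admissible. In case (b), $u\in\mathcal T^d$.

Since $\operatorname{tr}\Pi_0=d+1=o(d^2)$, Lemma 4 with $k=1$ gives $\sum_i\|\epsilon_i\|^2/d\to0$. Each $\epsilon_i$ is affine in $S$, so (D2) implies
$$\mathbb E[\epsilon_i^2G]\le\|\epsilon_i^2\|\,\|G\|\le C\|\epsilon_i\|^2\|G\|,$$
and $\|G\|=O_{\mathbb P}(1)$ by (D3) and (6). The correction $\epsilon$ is therefore negligible. By Lemma 3 and (6),
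$$\mathbb E[|u|^2G]/d\to\mathbb E[f(Z)^2G_\infty(Z)],$$
which equals $v_k$ in case (b) and $v_\infty$ in case (c). The left-hand side is at least $\rho_T=\rho(\tilde\theta_T)$ in case (b), and at least $\rho(\hat\theta^{\rm NCE})$ in case (c). ∎

### A.6 Proof of Proposition 1

Without the polynomial constraint, the Cauchy–Schwarz inequality shows that (3) has value $v_\infty$. Its unique minimiser is then $v_\infty/G_\infty$, which is not a polynomial. So $v_k>v_\infty$. The measure $G_\infty\,\mathcal N(0,1)$ has exponential moments, so polynomials are dense in its $L^2$ space, and $v_k\downarrow v_\infty$.

A shift of the Gaussian law gives
$$\mathbb E[f(Z)^2G_\infty(Z)]=\mathbb E[f(Z)^2]+\kappa\,\mathbb E[f(Z+r)^2].$$
Taking $f=1$ gives $v_1$, and minimising over $f(z)=1+az$ gives $v_2$. In general $\mathbb E[f(Z)^2]\ge1$, and
$$1=\mathbb E\big[f(Z+r)\,e^{-rZ-r^2/2}\big].$$
The exponential may be replaced by its projection on the polynomials of degree less than $k$, whose squared norm is $\sum_{j<k}r^{2j}/j!$. The Cauchy–Schwarz inequality gives the last claim. ∎
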